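# Criss-cross type algorithms for linear complementarity problems beyond sufficient matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal and exchange pivots of a criss-cross type algorithm for the linear complementarity problem (LCP) require two sign conditions on the pivot tableau. We prove that if every complementary tableau satisfies these conditions, then finiteness needs no further assumption on the matrix, provided that zero basic values are treated lexicographically. With the minimal index, the LIFO or the most-often-selected-variable rule (ties being broken by a fixed order), the algorithm never repeats a basis, and it solves the LCP or its dual in at most $2^n-1$ iterations.

The resulting class of matrices contains all row sufficient matrices, and even some matrices with negative principal minors. It cannot be enlarged if every starting basis is allowed. The lexicographic test cannot be omitted in general: without it, the minimal index rule cycles on a row sufficient matrix of order five.

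The proof rests on a partition theorem for complementary cones. It also strengthens the LCP duality theorem of Fukuda and Terlaky and its EP form.

**Keywords:** linear complementarity problem, row sufficient matrix, criss-cross algorithm, complementary cones, alternative and EP theorems.

**Mathematics Subject Classification:** 90C33, 90C49.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the *linear complementarity problem* (LCP) asks for vectors $\mathbf u,\mathbf v\in\mathbb R^n$ with

$$-M\mathbf u+\mathbf v=\mathbf q,\qquad \mathbf u\,\mathbf v=\mathbf 0,\qquad \mathbf u,\mathbf v\ge\mathbf 0, \tag{1}$$

where $\mathbf u\,\mathbf v$ is the coordinatewise product. The problem is NP-complete [4], so its algorithms are usually analyzed on special classes of matrices.

For the criss-cross method, the standard class is that of the *sufficient matrices* of Cottle, Pang and Venkateswaran [9]. Fukuda and Terlaky [16] proved an alternative theorem for this class, and Fukuda, Namiki and Tamura [15] brought it to EP form. Finiteness under the minimal index rule was shown in [16, 17].

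The last-in-first-out (LIFO) and the most-often-selected-variable rules were studied by Zhang [23] for linear programming, and by Akkeleş, Balogh and Illés [2] for convex quadratic programming. Csizmadia and Illés [10] extended them to sufficient matrices, and Csizmadia, Illés and Nagy [11] placed them among the s-monotone rules. Das, Jana and Deepmala [13] considered the criss-cross method on some further special classes. The recent interior point bounds of [14, 20] also concern sufficient matrices.

Csizmadia and Illés asked for the widest class of matrices on which their algorithms remain finite. The converse theorem of den Hertog, Roos and Terlaky [17] does not settle this, because it requires the method to work for both $M$ and $M^T$. Other algorithms do reach further. The principal pivoting method can be applied to row sufficient matrices [6], and Lemke's method processes the $P_0$ matrices for which feasibility implies solvability [1].

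Our first goal is to answer this question when the starting basis is arbitrary and degeneracy is resolved lexicographically. Let $\mathcal C$ be the class of matrices whose complementary tableaus all have the signs needed for carrying out the pivots. We prove that the algorithm is finite on the whole of $\mathcal C$ (Theorem 3.9), and that $\mathcal C$ cannot be enlarged (Theorem 3.10). Neither column sufficiency, nor row sufficiency, nor the $P_0$ property is assumed.

We keep the scheme of almost terminal tableaus used in [10, 16]. The appeals to sufficiency are replaced by a geometric result: the complementary cones that the pivots can reach partition the cone of feasible right hand sides (Theorem 3.3).

Our second goal is to strengthen the EP theorem. Its third alternative, that $M$ is not sufficient, is replaced by the existence of a single tableau violating one of the two sign conditions (Theorem 4.1). These results weaken the assumptions on $M$; they do not give a polynomial algorithm.

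We use the following notation.

| Symbol | Meaning |
|---|---|
| $N$ | the index set $\{1,\dots,n\}$; the *pair* $i$ consists of the variables $u_i,v_i$ |
| $A$, $\mathbf a(e)$ | the matrix $[-M,I]$, and its column belonging to the variable $e$ |
| $\mathbf z$, $z(e)$ | a vector $(\mathbf u,\mathbf v)$, and its coordinate belonging to $e$ |
| $B$ | a complementary basis (one variable from each pair, with independent columns), or its matrix |
| $b_i$, $c_i$ | the basic and the nonbasic variable of the pair $i$ |
| $\Delta(B,B')$ | the set of pairs in which $B$ and $B'$ differ |
| $K$, $K(B)$ | the cones generated by the columns of $A$ and of $B$ |

## 2 Matrices with compatible tableaus

All bases in this paper are complementary. For a basis $B$ we write the system $A\mathbf z=\mathbf q$ as

$$\mathbf b=\bar{\mathbf q}+\bar M\mathbf c,\qquad \bar{\mathbf q}=B^{-1}\mathbf q,$$

and call $\bar M$ the *tableau* of $B$. Thus the tableaus are the principal pivotal transforms of $M$; their signs are opposite to those in the algorithm of [10]. The linear function $h_k:\mathbf q\mapsto\bar q_k$ satisfies

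$$h_k(\mathbf a(b_k))=1,\qquad h_k(\mathbf a(b_i))=0\ \ (i\ne k),\qquad h_k(\mathbf a(c_i))=-\bar m_{ki}\ \ (i\in N). \tag{2}$$

Put $\delta(B)=\det M_{SS}$, where $S=\{i:u_i\in B\}$ and the empty determinant is 1. Since $\det B=(-1)^{|S|}\delta(B)$, we have

$$\det\bar M_{\Delta\Delta}=\delta(B')/\delta(B)\qquad\text{for }\Delta=\Delta(B,B'). \tag{3}$$

**Definition 2.1.** A tableau $\bar M$ is *compatible* if for all $k,l\in N$

* **(C1)** $\bar m_{kk}\ge0$;
* **(C2)** if $\bar m_{kk}=0$ and $\bar m_{kl}>0$, then $\bar m_{lk}<0$.

The class $\mathcal C$ consists of the square matrices all of whose tableaus are compatible.

Recall that $M$ is *column sufficient* if $\mathbf x\,(M\mathbf x)\le\mathbf 0$ implies $\mathbf x\,(M\mathbf x)=\mathbf 0$. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it has both properties. A $P_0$ matrix is one with nonnegative principal minors. Definition 2.1 resembles the description of sufficiency by $2\times2$ principal blocks due to Cottle and Guu [7], but it asks for less.

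**Lemma 2.1.** *The class $\mathcal C$ contains every row sufficient matrix, every $P_0$ matrix with nonpositive off-diagonal entries, and some matrices that are not $P_0$.*

*Proof.* Row sufficiency is preserved by principal pivoting. A row sufficient matrix has a nonnegative diagonal, and in it $m_{kk}=0\ne m_{kl}$ implies $m_{kl}m_{lk}<0$ (see [6] and [14, Section 2]). This proves the first claim.

For the second claim, (C1) follows from (3). A nonsingular block $M_{SS}$ of such a matrix has a nonnegative inverse [8], and the diagonal of this inverse is positive. Hence $\bar m_{kk}>0$ for $k\in S$. For $k\notin S$, the off-diagonal entries of row $k$ are those of $M_{kS}M_{SS}^{-1}$ and the numbers $m_{kl}-M_{kS}M_{SS}^{-1}M_{Sl}$ with $l\notin S\cup\{k\}$. All of them are nonpositive, so (C2) holds.

Finally, $\begin{pmatrix}0&-1\\-1&0\end{pmatrix}$ has determinant $-1$. Both of its tableaus equal the matrix itself, which is compatible. □

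**Definition 2.2.** If $\bar m_{kk}>0$, the *diagonal pivot at $k$* interchanges $b_k$ and $c_k$. If $\bar m_{kk}=0$, $\bar m_{kl}>0$ and $\bar m_{lk}<0$, the *exchange pivot at $(k,l)$* interchanges the variables in both pairs $k$ and $l$. Either operation is called a *step*. We say that $k$ *moves actively* and $l$ *moves passively*.

A step replaces its pivot block by the inverse of the block. It can therefore be undone by a step, namely by the diagonal pivot at $k$ or by the exchange pivot at $(l,k)$. The bases that can be reached from one another by steps form a *family*. A family is *compatible* if all its tableaus are. Pivot blocks have positive determinants, so by (3) the sign of $\delta$ is constant on a family.

Let $B$ belong to a compatible family, and let $\emptyset\ne R\subseteq N$. Steps moving only indices of $R$ transform $(\bar M_{RR},\bar{\mathbf q}_R)$ exactly as they would in the smaller LCP with these data. The bases reached from $B$ by such steps thus form a compatible family of this *subproblem on $R$*.

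**Lemma 2.2.** *Let $B,B'$ belong to a compatible family, and let $\Delta=\Delta(B,B')$. Suppose that $|\Delta|\le3$, or that the cones of the bases of the family have pairwise disjoint interiors. Then $B'$ can be reached from $B$ by steps that move each index of $\Delta$ once and move no other index.*

*Proof.* Let $\Delta\ne\emptyset$. If $\bar m_{kl}>0$ for some $k,l\in\Delta$, then compatibility provides the diagonal pivot at $k$ or the exchange pivot at $(k,l)$. This step decreases $\Delta$, and we continue by induction.

Otherwise $\bar M_{\Delta\Delta}$ is nonpositive with zero diagonal. Its determinant is positive by (3), which is impossible for such a matrix of order at most three. For any order, each row of the block has a negative entry. Choose $\mathbf q$ so that $\bar{\mathbf q}_\Delta=-\bar M_{\Delta\Delta}\mathbf 1>\mathbf 0$ and the other $\bar q_i$ are large. Then both $B$ and $B'$ have positive basic values, so the interiors of their cones meet. Under either hypothesis we have a contradiction. □

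## 3 The alternative theorem of the linear complementarity problem

We refer to (1) as (P-LCP). Its dual in the sense of Fukuda and Terlaky [16] is

$$\mathbf x+M^T\mathbf y=\mathbf 0,\qquad \mathbf q^T\mathbf y=-1,\qquad \mathbf x\,\mathbf y=\mathbf 0,\qquad \mathbf x,\mathbf y\ge\mathbf 0. \tag{D-LCP}$$

The next theorem is due to them for sufficient matrices. For row sufficient matrices it follows from [9] and [18].

**Theorem 3.1.** *If $M\in\mathcal C$, then for every $\mathbf q$ exactly one of (P-LCP) and (D-LCP) has a solution.*

*Proof.* A nonnegative solution of $-M\mathbf u+\mathbf v=\mathbf q$ and a solution of (D-LCP) would give

$$0\le\mathbf x^T\mathbf u+\mathbf y^T\mathbf v=\mathbf y^T\mathbf q=-1.$$

So at most one of the problems is solvable. That one of them is solvable follows from Lemma 3.2 and Theorem 3.3(a) below. □

**Lemma 3.2.** *If $\bar q_k<0$, $\bar m_{kk}=0$ and row $k$ of $\bar M$ has no positive entry, then this row yields a solution of (D-LCP).*

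*Proof.* Write $h_k(\mathbf r)=\boldsymbol\eta^T\mathbf r$. By (2), the vector $A^T\boldsymbol\eta=(-M^T\boldsymbol\eta,\boldsymbol\eta)$ is nonnegative and has a zero in every pair. Divide it by $-\boldsymbol\eta^T\mathbf q=-\bar q_k$. □

### 3.1 The criss-cross type algorithm

In iteration $t$ an index selection rule supplies a linear order $\prec_t$ on $N$, and the greatest candidate is chosen. The following requirement is in the spirit of the s-monotone rules of [11].

**Definition 3.1.** A rule is *monotone* if the following hold whenever $i\prec_t j$.

* **(M1)** If $i$ does not move in iteration $t$, then $i\prec_{t+1}j$.
* **(M2)** If $i$ moves in iteration $t$ and next in iteration $t'$, and $j$ moves in at least one of the iterations $t,\dots,t'-1$, then $i\prec_{t'}j$.

To obtain examples, take numbers $0\le\gamma_1\le\gamma_2\le\cdots$. Give each index a counter, initially zero, and increase it by $\gamma_t$ when the index moves in iteration $t$. Order the indices by their counters, breaking ties by an arbitrary fixed order. Condition (M1) is clear. In (M2), the counter of $i$ grows by $\gamma_t$ and that of $j$ by at least as much.

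The choices $\gamma_t=0$, $\gamma_t=1$ and $\gamma_t=2^t$ give the *minimal index*, the *most-often-selected-variable* and the *LIFO* rule, respectively. Our counters belong to pairs, whereas those of [10] belong to variables, so the treatment of ties is different.

```
Input: M, q, a complementary basis B (for instance B = I), a monotone rule.
Begin
  While q̄ has a negative entry do
    J := { i : the first nonzero entry of row i of [q̄, B⁻¹] is negative }
    k := the greatest element of J
    If m̄(k,k) > 0 then
      diagonal pivot at k
    ElseIf m̄(k,k) < 0 then
      Stop: the tableau is not compatible
    Else
      L := { i : m̄(k,i) > 0 }
      If L is empty then Stop: row k solves (D-LCP)
      l := the greatest element of L
      If m̄(l,k) ≥ 0 then Stop: the tableau is not compatible
      exchange pivot at (k,l)
    Endif
    update the order
  Endwhile
  Stop: the basic solution solves (P-LCP)
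End
```

The *plain version* uses $J=\{i:\bar q_i<0\}$, as in [10]. The two versions can differ only when a basic value is zero.

The definition of $J$ is the classical lexicographic device [12]. Put $\mathbf q^\varepsilon=\mathbf q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^T$. If $\varepsilon>0$ is small enough, then in every basis the basic values for $\mathbf q^\varepsilon$ are negative on $J$ and positive outside $J$.

No additional data are needed, since column $j$ of $B^{-1}$ is a unit vector if $v_j$ is basic, and the negative of column $j$ of $\bar M$ otherwise. In particular, if $L=\emptyset$, then row $k$ of $B^{-1}$ is nonnegative. So $k\in J$ forces $\bar q_k<0$, and Lemma 3.2 justifies that stop.

### 3.2 Partition theorem

For matrices with positive principal minors, the following is the theorem of Samelson, Thrall and Wesler [22]. For sufficient matrices see [5].

**Theorem 3.3.** *Let $\mathcal B$ be a compatible family.*

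*(a) The cones $K(B)$, $B\in\mathcal B$, cover $K$. If $\mathbf q\notin K$, then some $B\in\mathcal B$ has a row as in Lemma 3.2.*

*(b) These cones have pairwise disjoint interiors.*

Part (b) holds only within a family. The two bases of the $2\times2$ matrix in the proof of Lemma 2.1 have the same cone.

Let $\mathcal H$ be the finite set of hyperplanes spanned by columns of $A$. A point is *generic* if it lies on none of them, and *simple* if it lies on exactly one. A simple point is not a linear combination of $n-2$ or fewer columns. Indeed, we may take these columns independent and extend them to $n$ independent columns of $A$. Omitting either of two added columns would then give two hyperplanes through the point.

Let $\mathbf r\in H\in\mathcal H$ be simple, and suppose that it lies on the boundary of $K(B)$. Then exactly one coordinate of $B^{-1}\mathbf r$, say the $k$th, vanishes, and $H=\ker h_k$. Near $\mathbf r$, the cone $K(B)$ coincides with the halfspace containing $\mathbf a(b_k)$. We say that $B$ *borders on $\mathbf r$ in row $k$*, from that side of $H$.

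To pass from one side to the other we follow a complementary path inside $H$, in the manner of Lemke [19].

**Lemma 3.4.** *Let $\mathbf r\in H$ be simple, and suppose that $A$ has columns strictly on both sides of $H$. Then the bases of a compatible family $\mathcal B$ that border on $\mathbf r$ can be matched so that each has one partner, which borders on $\mathbf r$ from the opposite side.*

*Proof.* Write $H=\ker h$. Suppose first that some pair $k$ has both columns outside $H$. Every basis bordering on $\mathbf r$ then does so in row $k$, and $\bar m_{kk}\neq0$ by (2). Hence $\bar m_{kk}>0$, and the diagonal pivot at $k$ gives the partner.

Now suppose that every pair has a column in $H$. Let $N_0$ be the set of pairs with both columns in $H$. For $i\notin N_0$, let $f_i$ be the variable whose column is in $H$, and let $g_i$ be the other one. Divide $N\setminus N_0$ into two classes $N_+$ and $N_-$ according to the sign of $h(\mathbf a(g_i))$. Both classes are nonempty.

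A *pattern* $\sigma$ chooses one variable from each pair of $N_0$. For $i\notin N_0$ put

$$E_\sigma=\sigma\cup\{f_j:j\notin N_0\},\qquad B(i,\sigma)=(E_\sigma\setminus\{f_i\})\cup\{g_i\}.$$

Every basis bordering on $\mathbf r$ has the form $B(i,\sigma)$. Call $\sigma$ *good* if $B(i,\sigma)\in\mathcal B$ for some $i$. In that case the $n$ columns of $E_\sigma$ span $H$. So, up to a factor, there is a unique nonzero vector $\mathbf d^\sigma\in\ker A$ supported on $E_\sigma$.

In the tableau of a basis $B(i,\sigma)\in\mathcal B$, the function $h_i$ is a multiple of $h$. By (2), row $i$ is therefore zero on $N_0\cup\{i\}$ and positive on the class opposite to that of $i$. Moreover $d^\sigma(f_i)\neq0$, and column $i$ is given by

$$\bar m_{ji}=d^\sigma(b_j)/d^\sigma(f_i). \tag{4}$$

Let $j$ be in the opposite class. By (C2), the numbers $d^\sigma(f_j)$ and $d^\sigma(f_i)$ have opposite signs, and the exchange pivot at $(i,j)$ leads to $B(j,\sigma)\in\mathcal B$. Repeating the argument from this basis shows that $B(j,\sigma)\in\mathcal B$ for *every* $j\notin N_0$. Fix $k\in N_+$ and normalize by $d^\sigma(f_k)=1$. Then

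$$d^\sigma(f_j)>0\quad(j\in N_+),\qquad d^\sigma(f_j)<0\quad(j\in N_-). \tag{5}$$

Next let $j\in N_0$, and suppose that the variable $e\in\sigma$ of the pair $j$ has $d^\sigma(e)\ne0$. Let $\sigma'$ arise from $\sigma$ by replacing $e$ with its complement $e'$. By (5) we can choose $i\notin N_0$ such that $d^\sigma(f_i)$ has the sign of $d^\sigma(e)$. In the tableau of $B(i,\sigma)$ we have $\bar m_{ji}>0$ and $\bar m_{ij}=0$. Compatibility forces $\bar m_{jj}>0$, and the diagonal pivot at $j$ shows that $\sigma'$ is good.

Consequently, for every $i\notin N_0$, both $B(i,\sigma)$ and $B(i,\sigma')$ belong to $\mathcal B$. By (3) they are joined by a diagonal pivot. This pivot replaces $\bar m_{ji}$ by $-\bar m_{ji}/\bar m_{jj}$. Taking $i=k$ in (4), we get

$$d^\sigma(e)\,d^{\sigma'}(e')<0. \tag{6}$$

For good $\sigma$, let $S_\sigma$ be the set of nonnegative solutions of $A\mathbf z=\mathbf r$ supported on $E_\sigma$. If it is nonempty, it is a segment parallel to $\mathbf d^\sigma$, bounded by (5). Since $\mathbf r$ is simple, at most one variable of $E_\sigma$ vanishes at any of its points. Hence the segment has two distinct ends. At the *lower* end a variable with $d^\sigma>0$ vanishes, and at the *upper* end a variable with $d^\sigma<0$ vanishes.

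If the vanishing variable belongs to $\sigma$, then by (6) the same point is an end of the opposite kind of $S_{\sigma'}$. The segments thus join into disjoint chains. The value of $f_k$ increases strictly along a chain, so no chain is closed.

By (5), a chain begins where some $f_i$ with $i\in N_+$ vanishes, and it ends where some $f_l$ with $l\in N_-$ vanishes. On the other hand, $f_i$ vanishes at an end of $S_\sigma$ exactly when $B(i,\sigma)$ borders on $\mathbf r$. That basis borders from the side of $\mathbf a(g_i)$. We match the two bases at the ends of each chain. □

**Lemma 3.5.** *The matching of Lemma 3.4 has the following properties.*

*(i) There is a set $R\subsetneq N$ such that the partner of $B$ is reached from $B$ by steps inside $R$, followed by one step outside $R$.*

*(ii) If the exchange pivot at $(k,l)$ leads from $B\in\mathcal B$ to $B'$, then there is a simple point on which $B$ borders in row $k$ with partner $B'$.*

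*(iii) Let $B\in\mathcal B$, $k\ne p$, $\mathbf a=\mathbf a(b_p)$ and $\mathbf r\in\ker h_k$. Suppose that $h_k$ is negative on a column outside the pair $p$. Then for all sufficiently large $s$, if $\mathbf r+s\mathbf a$ is simple and $B$ borders on it, the partner of $B$ also contains the variable $b_p$.*

*Proof.* (i) Take $R=\emptyset$ in the first case of the previous proof, and $R=N_0$ in the second.

(ii) Take a simple point $\sum_{i\ne k}\rho_i\mathbf a(b_i)$ with all $\rho_i>0$ and with $\rho_l$ very small compared with the other coefficients. Since $\bar m_{lk}<0$, the variable $b_l=f_l$ vanishes first along the chain. So the chain ends at $B'$.

(iii) This is clear if the partner is obtained by the diagonal pivot at $k$. Otherwise use the previous proof with $h=h_k$. There is an index $l\in N_-$ other than $p$. Let $\sigma$ be any good pattern with $b_p\in B(k,\sigma)$, and let $\mathbf z^\sigma$ be the basic solution of $B(k,\sigma)$ for $\mathbf r$. For the right hand side $\mathbf r+s\mathbf a$, the points of $S_\sigma$ have the form

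$$\mathbf z^\sigma+s\,\mathbf e+\theta\,\mathbf d^\sigma,\qquad\theta\ge0,$$

where $\mathbf e$ is the unit vector of the variable $b_p$. Nonnegativity of $f_l$ gives $\theta\le z^\sigma(f_l)/|d^\sigma(f_l)|$, a bound independent of $s$. For large $s$, the variable $b_p$ is therefore positive on all these segments, and the chain never drops it. □

*Proof of Theorem 3.3.* For $\mathcal S\subseteq\mathcal B$ and generic $\mathbf q$, let $\chi_{\mathcal S}(\mathbf q)$ be the number of bases $B\in\mathcal S$ with $\mathbf q\in K(B)$.

The points that are neither generic nor simple lie in finitely many subspaces of dimension $n-2$. A segment or half-line starting at a generic point therefore avoids them, except possibly at its other end, after a small change of the starting point. Also, the facets of $K$ lie on hyperplanes of $\mathcal H$, so generic points of $K$ are interior.

**(a)** Join two generic points of $K$ by such a segment. By Lemma 3.4, $\chi_{\mathcal B}$ does not change at the simple points of the segment. Hence $\chi_{\mathcal B}$ is a positive constant on the generic points of $K$. The cones are closed and finite in number, so they cover $K$.

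If $\mathbf q\notin K$, take such a segment from a generic point of $K$ to $\mathbf q$. It leaves $K$ at a simple point $\mathbf r\ne\mathbf q$. Some $B\in\mathcal B$ borders on $\mathbf r$, say in row $k$. The only hyperplane of $\mathcal H$ through $\mathbf r$ is $\ker h_k$, so it supports $K$. Thus $h_k\ge0$ on all columns, and $h_k(\mathbf q)<0$. By (2) and (C1), row $k$ is as required.

**(b)** We use induction on $n$. For $n=1$ there is either one basis, or there are two bases with opposite rays. Let $n\ge2$. It suffices to find one generic point with $\chi_{\mathcal B}=1$.

Fix an index $p$. Split $\mathcal B$ into *sheets*, two bases being in the same sheet if they are joined by steps that do not move $p$. A sheet is a family of a subproblem on $N\setminus\{p\}$. The induction hypothesis and Lemma 2.2 give the following facts.

* **(F1)** For any right hand side, at most one basis of a sheet has positive basic values in all rows other than $p$. In particular, $\chi_{\mathcal S}\le1$ for every sheet $\mathcal S$.
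* **(F2)** If two bases are joined by steps that leave some index unmoved, then they are joined by steps that move only the indices in which they differ, each once.

If there is only one sheet, (F1) completes the proof. Otherwise call two sheets *adjacent* if a step moving $p$ joins them. This defines a connected graph, in which adjacent sheets have different basic variables in the pair $p$.

*Claim 1. The graph is a star.*

Suppose not. Then there are adjacent sheets $\mathcal F,\mathcal G$ such that $\mathcal G$ has a neighbour $\mathcal F'\ne\mathcal F$ and $\mathcal F$ has a neighbour $\mathcal G''\ne\mathcal G$. Choose steps

$$F\leftrightarrow G,\qquad F'\leftrightarrow G',\qquad F''\leftrightarrow G''$$

with $F,F''\in\mathcal F$, $G,G'\in\mathcal G$, $F'\in\mathcal F'$ and $G''\in\mathcal G''$. Let $\pi,\pi',\pi''$ be the sets of indices they move. Each consists of $p$ and at most one further index.

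By (F2), we can go from $F$ through $G$ and $G'$ to $F'$, moving only indices of $\pi\cup\Delta(G,G')\cup\pi'$. The bases $F$ and $F'$ agree in the pair $p$ but lie in different sheets. By (F2) again, this union must be $N$. Hence both $\Delta(G,G')$ and $\Delta(F,F')$ contain $N\setminus(\pi\cup\pi')$.

The same argument, applied to the first and third steps, shows that $\Delta(F,F'')$ contains $N\setminus(\pi\cup\pi'')$. Therefore

$$\Delta(F',F'')\subseteq(\pi\cup\pi'\cup\pi'')\setminus\{p\}.$$

This set has at most three elements. By Lemma 2.2, $F'$ and $F''$ lie in the same sheet, a contradiction. Claim 1 is proved.

Let $\mathcal G$ be the centre of the star, and let $\mathbf a$ be the column of its basic variable in the pair $p$. No other sheet has this variable basic. Let $\mathcal F$ be any other sheet. By Lemma 3.5(i) and (F2), partners are joined by steps that move $p$ at most once. This gives a third fact.

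* **(F3)** The partner of a basis of $\mathcal F$ lies in $\mathcal F\cup\mathcal G$.

*Claim 2. The function $\chi_{\mathcal F}$ is constant on the generic points where $\chi_{\mathcal G}=1$.*

Let $\mathbf q,\mathbf q'$ be two such points. After a small change of both, the segment $[\mathbf q,\mathbf q']$ and the half-lines from $\mathbf q$ and $\mathbf q'$ in direction $\mathbf a$ contain only generic and simple points. For large $s$, consider the broken line

$$\mathbf q,\quad \mathbf q+s\mathbf a,\quad \mathbf q'+s\mathbf a,\quad \mathbf q'.$$

It lies in the interior of $K$. Its first and last pieces each lie in the interior of a cone of $\mathcal G$. By (F1), no basis of $\mathcal G$ borders on a point of these pieces.

For large $s$, the middle piece meets only those hyperplanes $H\in\mathcal H$ that contain $\mathbf a$ and separate $\mathbf q$ from $\mathbf q'$. It meets such an $H$ in the simple point $\mathbf r+s\mathbf a$, where $\mathbf r$ is the point of $[\mathbf q,\mathbf q']$ on $H$. Both $\mathbf q$ and $\mathbf q'$ are nonnegative combinations of $\mathbf a$ and of columns outside the pair $p$. So there are columns outside the pair $p$ strictly on both sides of $H$. A basis of $\mathcal G$ bordering on $\mathbf r+s\mathbf a$ does so in a row other than $p$, because $\mathbf a\in H$. By Lemma 3.5(iii), for large $s$ its partner is again in $\mathcal G$.

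Thus no basis of $\mathcal F$ is matched with a basis of $\mathcal G$ anywhere on the broken line. By (F3), the bases of $\mathcal F$ are matched among themselves, so $\chi_{\mathcal F}$ never changes. Claim 2 is proved.

*Claim 3. The constant in Claim 2 is zero.*

Take a step from some $F\in\mathcal F$ to some $G\in\mathcal G$. Suppose first that $p$ moves actively in it. Choose a simple point on which $F$ borders in row $p$. This row has a positive entry, so Lemma 3.4 applies. Just beyond the point, the basic values of $F$ are positive except for a negative value in row $p$. By (F1), $\chi_{\mathcal F}=0$ there. The partner of $F$ covers that side, so it belongs to $\mathcal G$ by (F3). Hence the constant is zero.

If $p$ moves passively, then the reverse step is an exchange pivot from $G$ in which $p$ moves actively. By Lemma 3.5(ii), choose a simple point $\mathbf r$ on which $G$ borders in row $p$ with partner $F$. As before, (F1) gives $\chi_{\mathcal G}=0$ near $\mathbf r$ on the side of $F$. So $F$ is the only basis of $\mathcal F\cup\mathcal G$ covering that side.

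Suppose that a basis of $\mathcal F$ covers the side of $G$. Then either its cone contains $\mathbf r$ in its interior, or it borders on $\mathbf r$ and has a partner in $\mathcal F\cup\mathcal G$ other than $F$. Both cases give a second basis of $\mathcal F\cup\mathcal G$ covering the side of $F$, which is impossible. Hence $\chi_{\mathcal F}=0$ on the side of $G$, and Claim 3 is proved.

Claims 2 and 3 apply to every sheet other than $\mathcal G$. Therefore $\chi_{\mathcal B}=1$ at every generic point covered by $\mathcal G$. □

### 3.3 Almost terminal tableaus

Fix a right hand side. A basis is *almost terminal for $p$* if it is of one of two types.

* **Type (P):** $\bar q_p<0$, and $\bar q_i\ge0$ for all $i\ne p$. We call it *strict* if $\bar q_i>0$ for all $i\ne p$.
* **Type (D):** there is a row $k\ne p$ with $\bar q_k<0$, $\bar m_{kp}>0$, and $\bar m_{ki}\le0$ for all $i\ne p$.

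These situations arise when the least preferred index moves actively or passively, respectively.

### 3.4 Auxiliary lemmas

In the three lemmas below, $B'$ and $B''$ belong to the same compatible family and differ in the pair $p$. Their basic solutions are $\mathbf z'$ and $\mathbf z''$. The first lemma is the usual orthogonality argument.

**Lemma 3.6.** *It is impossible that $B'$ is of type (D) and $B''$ is of type (P).*

*Proof.* Substitute $\mathbf z''$ into the row $b_k=\bar q_k+\sum_i\bar m_{ki}c_i$ of $B'$. The only negative coordinate of $\mathbf z''$ is that of $c_p$. So the left hand side is nonnegative, while the right hand side is negative. □

In the remaining two cases the partition theorem takes over the role of sufficiency.

**Lemma 3.7.** *The bases $B'$ and $B''$ are not both of strict type (P).*

*Proof.* Suppose that they are. The inequalities involved are strict, so we may assume that $\mathbf q$ is generic.

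If $\mathbf q\in K$, then by Theorem 3.3(a) some basis $B$ of the family has positive basic values. It agrees in the pair $p$ with one of the two bases, say $B'$. By Theorem 3.3(b) and Lemma 2.2, $B$ and $B'$ lie in one family of a subproblem on $N\setminus\{p\}$. Theorem 3.3(b) for this subproblem gives $B=B'$ (for $n=1$ this is immediate). But $B'$ has a negative basic value.

If $\mathbf q\notin K$, then (D-LCP) has a solution $\mathbf t=(\mathbf x,\mathbf y)$, and $\mathbf t^T\mathbf z'=\mathbf t^T\mathbf z''=-1$. The vector $\mathbf t\ge\mathbf 0$ vanishes at one variable of the pair $p$. That variable is the only negative coordinate of $\mathbf z'$ or of $\mathbf z''$. So one of the two products is nonnegative, a contradiction. □

**Lemma 3.8.** *The bases $B'$ and $B''$ are not both of type (D).*

*Proof.* Suppose that they are. Let $h',h''$ be the linear functions of the two rows, and let $e',e''$ be the nonbasic variables of the pair $p$ in $B',B''$. By (2), $h'$ is negative on the column of $e'$, zero on that of $e''$, and nonnegative on all others. The same holds for $h''$ with $e'$ and $e''$ interchanged.

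Put $\mathbf r=\mathbf a(e')+\mathbf a(e'')\in K$. By Theorem 3.3(a), the system $A\mathbf z=\mathbf r$ has a nonnegative complementary solution. Now $h'(\mathbf r)<0$ forces $z(e')>0$, and $h''(\mathbf r)<0$ forces $z(e'')>0$. This contradicts complementarity. □

### 3.5 Finiteness of the criss-cross type algorithm

**Theorem 3.9.** *Suppose that the family of the starting basis is compatible, as is always the case for $M\in\mathcal C$. Then, for every $\mathbf q$ and every monotone rule, the algorithm visits no basis twice, and it solves (P-LCP) or (D-LCP) after at most $2^n-1$ steps.*

*The same holds for the plain version if, in addition, either no basis of the family has a zero basic value, or $M$ is column sufficient.*

*Proof.* The algorithm stays in the family, so it can stop only with a solution of one of the two problems. In analyzing its steps we use the right hand side $\mathbf q^\varepsilon$.

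Consider a finite nonempty block of consecutive steps. Let $R$ be the set of indices moving in it, and let $p$ be the least element of $R$ in the order at the beginning of the block. We show that *$p$ moves exactly once in the block*.

Suppose that its first two moves occur in iterations $t'<t''$. Let $B',B''$ be the bases at the beginning of these iterations; they differ in the pair $p$. Let $R'$ be the set of indices moving in the iterations $t',\dots,t''-1$. Let $k''$ be the active index of iteration $t''$, and put $R''=R'\cup\{k''\}\subseteq R$. Then $B'$ and $B''$ belong to one compatible family of a subproblem on $R''$.

By (M1), $p$ is still the least element of $R$ in iteration $t'$. When it is selected, no other element of $R$ is a candidate. The active index of this iteration lies in $R'$. So in the subproblem $B'$ is of strict type (P) if $p$ moves actively, and of type (D) if it moves passively.

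By (M2), $p$ is the least element of $R'$ in iteration $t''$. If it moves actively, then $R''=R'$, and $B''$ is of strict type (P) in the subproblem. If it moves passively, then row $k''$ has no positive entry in $R'\setminus\{p\}$ and has a zero diagonal entry. So $B''$ is of type (D) in the subproblem.

Every combination contradicts one of Lemmas 3.6–3.8. Hence $p$ moves exactly once, and the bases at the two ends of the block are different.

Removing the step that moves $p$ leaves two blocks, in each of which at most $|R|-1$ indices move. By induction, the block has at most $2^{|R|}-1$ steps. This proves the first statement.

If there are no zero basic values, the two versions coincide. If $M$ is column sufficient, repeat the proof for the plain version with $\mathbf q$ in place of $\mathbf q^\varepsilon$. Only Lemma 3.7 used strictness. If both bases are of type (P) in the subproblem, then their full basic solutions satisfy

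$$(\mathbf u'-\mathbf u'')\,\bigl(M(\mathbf u'-\mathbf u'')\bigr)=(\mathbf u'-\mathbf u'')\,(\mathbf v'-\mathbf v'')\le\mathbf 0,$$

with strict inequality in coordinate $p$. Indeed, coordinate $i$ equals $-\bar q_i'\bar q_i''$ for $i\in\Delta(B',B'')\subseteq R'$, and zero otherwise. As in [10], this contradicts column sufficiency. □

The bound $2^n-1$ is attained by the minimal index rule on Murty's examples [21, Chapter 6].

### 3.6 Sharpness of the assumptions

**Theorem 3.10.** *For a square matrix $M$ the following are equivalent.*

*(1) $M\in\mathcal C$.*

*(2) The algorithm solves (P-LCP) or (D-LCP) for every $\mathbf q$, every starting basis and every monotone rule.*

*(3) For every principal submatrix $M'$ of a tableau of $M$ and every $\mathbf q'$, one of the problems (P-LCP) and (D-LCP) with data $(M',\mathbf q')$ has a solution.*

*Proof.* Theorem 3.9 shows that (1) implies (2). Theorem 3.3(a), applied to subproblems, shows that (1) implies (3).

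Suppose that the tableau of $B$ violates (C1) at $k$, or (C2) at $(k,l)$. Start from $B$ with $\bar q_k=-1$ and all other $\bar q_i=1$. In the second case, let $l$ be greatest in the initial order. The algorithm stops at once without a solution, so (2) fails.

We show that (3) fails too. If $\bar m_{kk}<0$, take $M'=(\bar m_{kk})$ and $q'=-1$. The primal problem is infeasible. The dual equations give $y=1$ and $x=-\bar m_{kk}>0$, which is not complementary.

If (C1) holds throughout the tableau but (C2) fails, take

$$M'=\begin{pmatrix}0&\bar m_{kl}\\ \bar m_{lk}&\bar m_{ll}\end{pmatrix},\qquad \mathbf q'=\begin{pmatrix}-1\\1\end{pmatrix}.$$

Here $M'$ is nonnegative and $\bar m_{kl}>0$. The linear system has nonnegative solutions, so the dual problem has no solution. Each of these solutions has $u_2>0$ and $v_2>0$, so the primal problem has none either. □

The proof shows that in (2) it is enough to consider any one of the three named rules, with all initial orders. The theorem also describes $\mathcal C$ without reference to an algorithm: it is the largest class, closed under principal pivoting and under taking principal submatrices, on which the alternative theorem holds.

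**Proposition 3.11.** *The plain version with the minimal index rule can cycle on a row sufficient matrix.*

*Proof.* Let

$$M=\begin{pmatrix}1&0&0&-10&-9\\-1&1&0&1&-8\\0&-1&1&-2&0\\1&-1&1&0&0\\0&0&0&1&1\end{pmatrix},\qquad \mathbf q=\begin{pmatrix}12\\1\\6\\0\\-1\end{pmatrix}.$$

Suppose that $\mathbf y\,(M^T\mathbf y)\le\mathbf 0$. We may assume $y_4\ge0$. The inequalities with indices $3,2,1$ give, in turn,

$$-y_4\le y_3\le0,\qquad 0\le y_2\le y_3+y_4,\qquad y_2-y_4\le y_1\le0.$$

The fifth inequality places $y_5$ between $0$ and $9y_1+8y_2$, so $y_5\ge9y_1$. If $y_4=0$, then $\mathbf y=\mathbf 0$. If $y_4>0$, then

$$0\ge(M^T\mathbf y)_4=-10y_1+y_2-2y_3+y_5\ge-y_1+y_2-2y_3\ge0.$$

Hence $y_1=y_2=y_3=0$, and then $y_5=0$. In both cases $\mathbf y\,(M^T\mathbf y)=\mathbf 0$, so $M$ is row sufficient.

Starting from $B=I$, and always selecting the smallest index with a negative value, we obtain the following run.

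| $\{i:u_i\in B\}$ | $\delta(B)$ | $\bar{\mathbf q}^T$ | selected index |
|---|---|---|---|
| $\emptyset$ | 1 | $(12,1,6,0,-1)$ | 5 |
| $\{5\}$ | 1 | $(3,-7,6,0,1)$ | 2 |
| $\{2,5\}$ | 1 | $(3,7,-1,-7,1)$ | 3 |
| $\{2,3,5\}$ | 1 | $(3,7,1,-6,1)$ | 4 |
| $\{2,3,4,5\}$ | 2 | $(0,-20,-20,3,-2)$ | 2 |
| $\{3,4,5\}$ | 2 | $(0,20,0,3,-2)$ | 5 |
| $\{3,4\}$ | 2 | $(-18,4,0,3,2)$ | 1 |
| $\{1,3,4\}$ | 12 | $(3,-\frac12,-3,\frac32,\frac12)$ | 2 |
| $\{1,2,3,4\}$ | 12 | $(3,\frac12,-\frac52,\frac32,\frac12)$ | 3 |
| $\{1,2,4\}$ | 1 | $(-22,-22,30,-1,-2)$ | 1 |
| $\{2,4\}$ | 1 | $(22,0,8,-1,-2)$ | 4 |
| $\{2\}$ | 1 | $(12,-1,7,1,-1)$ | 2 |

By (3), each selected diagonal entry is positive, so all pivots are diagonal. The last one returns to the starting basis. □

## 4 EP theorems

An EP theorem, in the sense of Cameron and Edmonds [3], asserts that every input satisfies at least one of several statements, each having a certificate that can be checked in polynomial time. In the EP theorem of [10, 11, 15], the last statement is that $M$ is not sufficient. We replace it by a stronger one.

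**Theorem 4.1.** *For every $M\in\mathbb Q^{n\times n}$ and $\mathbf q\in\mathbb Q^n$ there is a complementary basis with at least one of the following properties.*

*(1) Its basic solution solves (P-LCP).*

*(2) One of its rows solves (D-LCP), as in Lemma 3.2.*

*(3) Its tableau has a negative diagonal entry, or has entries $\bar m_{kk}=0$, $\bar m_{kl}>0$, $\bar m_{lk}\ge0$.*

*Given the basis, each property can be checked in polynomial time, and the solutions in (1) and (2) have polynomial size.*

*Proof.* If no basis satisfies (3), then $M\in\mathcal C$, and Theorem 3.9 gives a basis satisfying (1) or (2). The tableau and the basic values of a given basis can be computed in polynomial time by Gaussian elimination. □

By Lemma 2.1, property (3) implies that $M$ is not row sufficient, and the converse is false. So Theorem 4.1 implies the earlier EP theorem, and it guarantees (1) or (2) for strictly more matrices.

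The algorithm can be run without prior knowledge of $M$. If it stops, its last basis is one of those in Theorem 4.1. If it completes $2^n$ steps, then $M\notin\mathcal C$, and a basis with property (3) can be found by enumeration. We do not claim a faster way of finding the certificate in this last case. For the three named rules the procedure needs only polynomial storage, the LIFO order being kept as a list.

## 5 Summary

With lexicographic treatment of degeneracy, a criss-cross type algorithm under a monotone rule is finite whenever all tableaus reachable by its pivots have the signs that those pivots require. It then repeats no basis and takes at most $2^n-1$ steps. When all starting bases are allowed, the matrices on which it always succeeds are exactly those of the class $\mathcal C$. This class properly contains the row sufficient matrices and is not contained in $P_0$.

The main tool was the partition of the feasible cone by the complementary cones of one family. It also gave the alternative theorem on $\mathcal C$ and a stronger EP theorem.

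The plain version remains finite on $\mathcal C$ for nondegenerate right hand sides and for column sufficient matrices, but it can cycle in general under the minimal index rule. We have not decided whether it can cycle on $\mathcal C$ under the LIFO or the most-often-selected-variable rule.
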